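# MEAN-FIELD NEURAL SDES AND CIRCUIT DEPTH: A TIGHT LAW FOR THE INTERACTION BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mean-field predictor forecasts a continuous sequence by starting a noisy agent at each past observation and coupling the agents through a graphon. We determine what such a coalition can compute. Our setting is the mean-field limit with nondegenerate additive noise, a Lipschitz drift, a bounded readout, and a pairwise interaction dominated by a fixed graphon. The resource is the *interaction budget*, the time integral of the squared ratio of interaction strength to noise. We prove that, for every Boolean function, the least budget equals the circuit depth up to universal multiplicative and additive constants. The lower bound does not depend on the state dimension, the size of the drift, or the regularity of the interaction. The upper bound is attained in dimension one by a cosinusoidal graphon with label-dependent coefficients and sufficiently many modes. Consequently, a logarithmic budget yields exactly nonuniform $\mathsf{NC}^1$. For Lipschitz functionals of scalar $s$-Hölder paths, the worst-case budget at accuracy $\varepsilon$ is $\Theta(\varepsilon^{-1/s})$.

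## 1 INTRODUCTION

Neural differential equations process sequences without fixing a time grid. Park & Kong (2026) carry this idea to the limit of infinitely many observations. Each observation starts one diffusing agent, the agents interact through a neural graphon, and their weighted average is the forecast. Their analysis concerns the convergence of training and of finite coalitions. Both kinds of convergence lead to an accurate forecast only if the limiting system can represent one. This leaves a basic question open: *Which forecasts can a continuum of interacting predictors produce, and how much interaction does each forecast require?*

One might expect almost no restriction. There are infinitely many agents, each may run an arbitrarily large network on a state of arbitrary dimension, and their signals are real numbers. We show that noise nevertheless imposes a limit, and that the limit is a classical complexity measure. We make two contributions.

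- We prove that a predictor with a bounded readout and interaction budget $\kappa$ is, within error $\varepsilon$, an average of Boolean formulas of depth $O(\kappa+q+\log(2/\varepsilon))$, provided each observation depends on at most $q$ input bits. The bound holds in the mean-field limit and is independent of the sequence length, the dimension and the network size.

- We prove the converse with scalar agents and a cosinusoidal graphon that has label-dependent coefficients and enough modes. Budget and circuit depth are therefore equivalent for every Boolean function. This also gives the sharp worst-case budget for Lipschitz functionals of scalar Hölder paths.

**Problem Setup.** The past is a measurable sequence $y=(y_u)_{u\in\mathbb O}$ indexed by $\mathbb O=[0,1]$. The target is a number $F(y)\in[-1,1]$, such as one normalized coordinate of a future event. We ask which predictors approximate $F$ uniformly over a class of sequences. All results concern representation, and we make no claim about training. Throughout, $C$ and $c$ denote positive absolute constants.

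## 2 MEAN-FIELD PREDICTORS AND THEIR INTERACTION BUDGET

This section defines the model and the resource, and then states the main result.

**Definition 2.1.** *(Mean-field Predictor) A predictor is a system of $\mathbb R^d$-valued SDEs on $[0,T]$,*

$$dX_u(t)=b(t,u,X_u(t))\,dt+\iint K(t,u,X_u(t),v,z')\,\nu_v(t,dz')\,dv\,dt+\sigma_t\,dB^u_t,\qquad X_u(0)=\iota(u,y_u),\tag{1}$$

*where $\nu_v(t)=\mathrm{Law}(X_v(t))$, together with the forecast*

$$\Lambda(y)=\int_{\mathbb O}\pi(u)\,\mathbb E\,g(u,X_u(T))\,du .$$

*All coefficients are measurable. The drift $b$ is uniformly Lipschitz in the state, with $b(\cdot,\cdot,0)$ bounded. The scalar $\sigma_t$ is bounded above and away from zero, $\pi$ is a probability density, and $|g|\le1$.*

**Definition 2.2.** *(Interaction Budget) A predictor has budget $\kappa$ if there are measurable functions $\gamma,G\ge0$ such that*

$$|K(t,u,z,v,z')|\le\sigma_t\,\gamma(t)\,G(u,v),\qquad \int_{\mathbb O}G(u,v)\,dv=1\ \text{ for all }u,\qquad\int_0^T\gamma(t)^2dt\le\kappa .$$

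With a finite budget, Eq. (1) has a unique weak solution (Section A.1).

*(A) What the budget measures.* For an interaction of constant strength $h$ and constant noise $\sigma$, the budget is $h^2T/\sigma^2$. It is thus the running time, in units of the time an agent needs to detect its neighbors through the noise. The envelope $G$ may be sparse and unbounded, but it may not depend on time or state. The drift $b$, the encoder $\iota$ and the dimension $d$ are not charged. The kernel of Park & Kong (2026) is $W_\alpha(u,v)H_\psi(\alpha)\mathrm{Proj}(z-z')$, where $\mathrm{Proj}(z)=z/|z|$ and we set $\mathrm{Proj}(0)=0$. Taking $G\equiv1$ shows that it has budget $\int\sup|W_\alpha H_\psi|^2\sigma_t^{-2}dt$.

*(B) Scalar cosinusoidal predictors.* Our constructions use a small subclass. It has $d=1$, $X_u(0)=y_u$, constant $\sigma$, a drift that is affine in the state, a readout that clips the state to $[-1,1]$, and

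$$K=h(t,u)\sum_{l=0}^{l_0}W_l(u)\cos(\pi l|u-v|)\,\mathrm{Proj}(z-z').$$

This is the cosinusoidal design of Park & Kong, except that the coefficients are signed, the number of modes is free, and the readout is clipped.

For $x\in\{\pm1\}^m$, let $y^x$ be the step sequence equal to $x_i$ on the $i$-th of $m$ equal subintervals of $\mathbb O$. For $f:\{\pm1\}^m\to\{\pm1\}$, let $\kappa(f)$ be the infimum of the budgets of predictors with $|\Lambda(y^x)-f(x)|\le1/3$ for all $x$. Let $\mathrm{depth}(f)$ be the least depth of a fan-in-two Boolean circuit for $f$.

**Theorem 2.3.** *(Budget and Depth) For every $m$ and every $f:\{\pm1\}^m\to\{\pm1\}$,*

$$c\,\big(1+\mathrm{depth}(f)\big)\;\le\;1+\kappa(f)\;\le\;C\,\big(1+\mathrm{depth}(f)\big).$$

*The upper bound is attained by a scalar cosinusoidal predictor with any prescribed $T,\sigma>0$.*

For Boolean targets, therefore, latent dimensions, nonlinear drifts and general pairwise kernels save at most a constant factor over the class (B). The next two sections give the two directions for real-valued forecasts.

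## 3 SIMULATING MEAN-FIELD PREDICTORS BY FORMULAS

Call a family of sequences $(y^x)_{x\in\{\pm1\}^m}$ *$q$-local* if, for each $u$, the value $y^x_u$ depends on at most $q$ coordinates of $x$. Step sequences are $1$-local. Linear interpolants of $q$-bit samples are $2q$-local.

**Theorem 3.1.** *(Simulation) Fix a predictor with budget $\kappa$, a $q$-local family, and $\varepsilon\in(0,1)$. There is a random $\pm1$-valued Boolean formula $\Phi$ of depth at most $C(\kappa+q+\log(2/\varepsilon))$ such that*

$$|\mathbb E\,\Phi(x)-\Lambda(y^x)|\le\varepsilon\qquad\text{for every }x .$$

A direct particle simulation does not give this bound. Errors can grow by a factor $e^{\Theta(\kappa)}$, and averaging that many particles at each of $\kappa$ stages already takes depth of order $\kappa^2$. Moreover, $b$ and $K$ need not have small circuits. Our proof never evaluates them by circuits. It has two steps.

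**(A) Unbiased Sampling.** We build a random tree that outputs one weighted trajectory, and whose shape does not depend on the input. The weights are unbiased estimates of Girsanov densities and can be negative. Time blocks further in the past are estimated more precisely, which keeps the fourth moment of the weight bounded for every $\kappa$.

**(B) Locating a Disagreement.** Two players hold inputs on which the tree gives different outputs. They follow the disagreement down the tree until they reach an input bit. The weights are unbounded and the nodes have growing degrees, so we amortize the communication along the path. The theorem of Karchmer & Wigderson (1990) then converts the protocol into a formula.

## 4 BUILDING AND SAMPLING MEAN-FIELD PREDICTORS

Fix a margin $\eta>0$. A *test* is a pair $(J,\theta)$ consisting of a nondegenerate interval $J\subseteq\mathbb O$ and a threshold $\theta\in\mathbb R$. It is true on $y$ if $y\ge\theta+\eta$ throughout $J$, false if $y\le\theta-\eta$ throughout $J$, and *undecided* otherwise. A formula $\Phi$ whose variables are tests is undecided on $y$ if one of its tests is. In that case we set $\Phi(y)=0$.

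A *coalition of size $N$* draws independent uniform labels $u_1,\dots,u_N$. It replaces the double integral in Eq. (1) by $\frac1N\sum_jK(t,u_i,X_i,u_j,X_j)$ and outputs $\Lambda^N=\frac1N\sum_i\pi(u_i)g(u_i,X_i(T))$.

**Theorem 4.1.** *(Construction) Let $\Phi$ be a finitely supported random formula in tests, of depth at most $D$. For any $T,\sigma>0$ and $\varepsilon\in(0,1)$, some scalar cosinusoidal predictor with budget $C(D+\log(2/\varepsilon))$ satisfies*

$$|\Lambda(y)-\mathbb E\,\Phi(y)|\le\varepsilon+\mathbb P(\Phi\text{ is undecided on }y)$$

*for every measurable $y:\mathbb O\to[-1,1]$. For each such $y$, the same bound holds for $\Lambda^N$ with probability at least $1-\varepsilon$, once $N$ exceeds a fixed polynomial in $2^D$, $1/\varepsilon$, $1/\min|J|$ and the number of formulas in the support.*

Each gate is represented by a group of agents. Averaging over a group removes the errors of its members, so a constant budget per layer suffices however deep the formula is.

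## 5 RELATED WORK

**Expressivity of Sequence Models.** Merrill et al. (2024) place log-precision S4 and Mamba models with boundedly many layers in $\mathsf{TC}^0$. Merrill et al. (2026) classify several recurrent architectures by circuit classes, and Kratsios et al. (2026) compile real-valued circuits into feedforward networks. The circuit simulations in the first two works evaluate the arithmetic operations of the model. Theorem 3.1 places no computational restriction on those operations.

**Analog and Noisy Computation.** Siegelmann & Sontag (1994) relate analog networks to nonuniform circuits. Bournez et al. (2017) characterize polynomial time by the length of solutions of polynomial ODEs. Nisan (1991) characterizes the time of exclusive-write parallel machines with unlimited local computation by decision-tree depth. We know of no earlier characterization of circuit depth by interacting diffusions. The error correction in Theorem 4.1 is the NAND multiplexing idea of von Neumann (1956), realized by an SDE.

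**Mean-field Limits and Their Simulation.** Graphon diffusions are studied by Bayraktar et al. (2023), and our well-posedness argument follows Lacker (2018). The sampler borrows series estimators of exponentials (Wagner, 1987; Beskos et al., 2006) and resampling with random weights (Fearnhead et al., 2008). Its recursion over Picard iterates is related to that of Hutzenthaler et al. (2022). We arrange these tools so that a disagreement between two runs can be traced with little communication.

## 6 CONSEQUENCES FOR SEQUENCE PREDICTION

**Logarithmic Budget.** Nonuniform $\mathsf{NC}^1$ consists of the families of Boolean functions of depth $O(\log m)$. Theorems 2.3 and 4.1 therefore give the following.

**Corollary 6.1.** *A family $f_m:\{\pm1\}^m\to\{\pm1\}$ has $\kappa(f_m)=O(\log m)$ if and only if it lies in nonuniform $\mathsf{NC}^1$. In that case, a coalition of polynomial size with budget $O(\log m)$ computes it with bounded error.*

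This class includes tracking the state of any fixed finite automaton. The state-space models of Merrill et al. (2024) cannot do so in general unless $\mathsf{TC}^0=\mathsf{NC}^1$. In the other direction, no predictor of logarithmic budget solves the circuit value problem unless $\mathsf P$ is contained in nonuniform $\mathsf{NC}^1$.

**Effective Number of Events.** A formula of depth $D$ reads at most $2^D$ bits. By Theorem 3.1, a forecast on step sequences can therefore be estimated to fixed accuracy and confidence from $2^{O(1+\kappa)}$ observations, however fine the time grid is. The exponential order is correct, since the parity of $2^D$ observations needs budget only $O(1+D)$.

**Continuous Sequences.** For $0<s\le1$, let $\mathcal Y_s$ be the set of $y:\mathbb O\to[-1,1]$ with $|y_u-y_v|\le|u-v|^s$. Let $\kappa_\varepsilon(F)$ be the infimum of the budgets of predictors with $|\Lambda-F|\le\varepsilon$ on $\mathcal Y_s$.

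**Corollary 6.2.** *(Sharp Universal Approximation) Fix $s\in(0,1]$. As $\varepsilon\to0$,*

$$\sup_F\kappa_\varepsilon(F)=\Theta(\varepsilon^{-1/s}),$$

*where $F:\mathcal Y_s\to[-1,1]$ ranges over the functionals that are $1$-Lipschitz in the supremum norm. The constants depend only on $s$. Scalar cosinusoidal predictors attain the upper bound.*

## 7 CONCLUSION

For the mean-field predictors of Section 2, the interaction needed to compute a Boolean function is its circuit depth, up to constants. The constants in our proof are large, and we have not optimized them.

Two questions remain open. The lower bound concerns the mean-field limit, and we do not prove it for small finite coalitions. The upper bound uses a growing number of modes and large drifts. For a fixed bounded graphon the lower bound still applies, but we have not determined the exact cost.

# A APPENDIX

## A.1 MATHEMATICAL BACKGROUND

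**Formulas.** Formulas have fan-in-two AND and OR gates, with literals or constants at the leaves. The value $+1$ means true. Unfolding a circuit into a formula preserves depth. We use two standard facts (see Jukna, 2012).

**(B1)** (Karchmer & Wigderson, 1990.) Let $\mathcal X_+,\mathcal X_-\subseteq\{\pm1\}^m$ be disjoint. Suppose one player holds $x\in\mathcal X_+$, another holds $x'\in\mathcal X_-$, and a deterministic protocol always finds an $i$ with $x_i\ne x_i'$ using at most $D$ bits. Then some formula of depth at most $D$ equals $\pm1$ on $\mathcal X_\pm$. The players' own computations are unrestricted.

**(B2)** Comparing a sum of $m$ bits with a fixed threshold takes depth $O(\log 2m)$. Every function of $m$ bits has depth $O(m)$. By counting, for large $m$ some function of $m$ bits has depth at least $m/2$.

**Picard Iterates.** Let $\nu^{(0)}_u$ be the path law in Eq. (1) with $K=0$. Let $\nu_u^{(r)}$ be the path law obtained when $\nu^{(r-1)}$ is inserted in the interaction term. These laws are well defined by Girsanov's theorem.

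Suppose two inserted families differ on $[0,t]$ by at most $\Delta(t)$ in total variation, uniformly in the label. The resulting drifts then differ by at most $2\sigma_t\gamma(t)\Delta(t)$. By the Girsanov entropy formula and Pinsker's inequality, the resulting laws on $[0,t]$ differ by at most $(\int_0^t\gamma^2\Delta^2)^{1/2}$. Iterating gives a unique solution $\nu$. The forecast $\Lambda^{(r)}$ computed from $\nu^{(r)}$ satisfies

$$\sup_y|\Lambda^{(r)}(y)-\Lambda(y)|\le2\sqrt{\kappa^r/r!}.\tag{2}$$

**Fourth Moments.** For centered i.i.d. variables $Y_1,\dots,Y_\lambda$, expanding the fourth power gives

$$\mathbb E\Big|\frac1\lambda\sum_iY_i\Big|^4\le3\lambda^{-2}\,\mathbb EY_1^4.\tag{3}$$

**Rounding.** Let $\mathbb D=\{0,\pm1,\pm2,\pm4,\dots\}$. Write $\langle z\rangle$ for the random rounding of $z$, with mean $z$, to one of the two adjacent points of $\mathbb D$ that enclose it. Then $\mathbb E|\langle z\rangle|=|z|$ and $|\langle z\rangle|\le1+2|z|$. Define the *exponent* by $\mathfrak e(0)=0$ and $\mathfrak e(\pm2^i)=i+1$. For $w\in\mathbb D$ we have $|w|\le2^{\mathfrak e(w)}\le1+2|w|$.

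## A.2 PROOFS

### A.2.1 AN UNBIASED SAMPLER

Set

$$M=2^{12},\qquad p=(48M)^{-2},\qquad\lambda_j=\lceil j^{3/4}\rceil .$$

An absolute constant $\delta\in(0,p^2/4]$ is fixed in the proof of Lemma A.1. Put $n=\lfloor\kappa/\delta\rfloor+1$ and choose $0=t_0<\dots<t_n=T$ with $\int_{t_{k-1}}^{t_k}\gamma^2\le\delta$.

A node of the sampler has a type $(u,k,j,r)$, consisting of a label $u$, a level $k$, an *age* $j\ge1$ and a Picard index $r$. It returns a weight $w\in\mathbb D$ and a path $Z$ on $[0,t_k]$. A node with $k=0$ is a leaf and returns $(1,\iota(u,y_u))$. Any other node prepares $M$ independent *candidates*, each as follows. All time integrals are over $[t_{k-1},t_k]$.

1. Call a child of type $(u,k-1,j+1,r)$, the *predecessor*. Extend its path to time $t_k$ by solving $dZ=b(t,u,Z)dt+\sigma_tdB$ with a fresh Brownian motion $B$.

2. A *probe* draws $v',v''$ independently from $G(u,\cdot)$. It calls two children, its *partners*, of types $(v',k,1,r-1)$ and $(v'',k,1,r-1)$. Let their outputs be $(w',Z')$ and $(w'',Z'')$. Put
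$$H'_t=\frac{K(t,u,Z(t),v',Z'(t))}{\sigma_tG(u,v')}$$
and define $H''$ likewise, so that $|H'_t|,|H''_t|\le\gamma(t)$. The probe computes
$$\xi=\Big\langle\delta^{-1/2}\!\int H'\cdot dB\Big\rangle,\qquad\chi=\Big\langle\delta^{-1}\!\int H'\cdot H''\,dt\Big\rangle,\qquad\hat\zeta=\sqrt\delta\,w'\xi-\tfrac\delta2\,w'w''\chi .$$
Note that $|\chi|\le1$.

3. A *trial* draws a count $Q$ with $\mathbb P(Q=\ell)=p_\ell:=p^\ell(\ell!)^{-1/3}$ for $\ell\ge1$, and $Q=0$ otherwise. When $r=0$, it always takes $Q=0$. If $Q=0$, it returns $\hat\rho=1$. Otherwise it runs $Q$ fresh probes and returns
$$\hat\rho=1+\frac{\hat\zeta_1\cdots\hat\zeta_Q}{Q!\,p_Q}.$$

4. The *multiplier* $R$ is the mean of $\lambda_j$ fresh trials. The candidate's weight is its predecessor's weight times $R$.

Let $\omega_1,\dots,\omega_M$ be the candidates' weights. The node selects an index $I$ with probability proportional to $|\omega_I|$, taking $I=1$ if all the weights vanish. It returns the path of candidate $I$ and the weight

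$$w=\Big\langle\mathrm{sign}(\omega_I)\,\frac1M\sum_i|\omega_i|\Big\rangle .$$

The tree is finite, because $k+r$ decreases along every edge. Its shape and labels do not depend on $y$.

**Lemma A.1.** *For every $y$, every type $(u,k,j,r)$ and every bounded measurable function $\varphi$ of paths on $[0,t_k]$,*

$$\mathbb E[w\varphi(Z)]=\int\varphi\,d\nu^{(r)}_u,\qquad\mathbb E|w|\le1+j^{-1/2},\qquad\|w\|_4\le6 .$$

*Proof.* We use induction on $k+r$. The claims are clear for leaves. Fix one candidate. Let $\mathbb E'$ denote expectation given its predecessor's subtree, and let $\mathcal G$ be generated by that subtree and $B$. If $r=0$, then $R=1$, and we go directly to Step 3 with $\rho=1$.

**1. Mean of a Trial.** Put

$$\beta_t=\sigma_t^{-1}\iint K(t,u,Z(t),v,z')\,\nu_v^{(r-1)}(t,dz')\,dv,\qquad\zeta=\int\beta\cdot dB-\frac12\int|\beta|^2dt,\qquad\rho=e^\zeta .$$

By induction, $\mathbb E[w'H_t'\mid\mathcal G]=\beta_t$. The partners are independent of each other and of $\mathcal G$, so the stochastic Fubini theorem gives $\mathbb E[\hat\zeta\mid\mathcal G]=\zeta$. Given $\mathcal G$, the probes are i.i.d. and independent of the counts. Hence

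$$\mathbb E[\hat\rho\mid\mathcal G]=\sum_{\ell\ge0}\zeta^\ell/\ell!=\rho .$$

Absolute convergence holds because $S:=\mathbb E[\hat\zeta^4\mid\mathcal G]^{1/4}$ is finite, as we show next.

**2. Moments of the Multiplier.** We have $|\hat\zeta|\le\sqrt\delta\,\Omega Y$, where

$$\Omega=|w'|(1+|w''|),\qquad Y=1+2\delta^{-1/2}\Big|\int H'\cdot dB\Big|\ \ge\ |\xi| .$$

The variable $\Omega$ is independent of $\mathcal G$, and $\|\Omega\|_4\le42$. Given the subtrees of all children, the stochastic integral has quadratic variation at most $\delta$. Thus

$$\mathbb E[Y^\ell\mid\text{children}]\le(C\ell)^{\ell/2}\qquad(\ell\ge1).\tag{4}$$

Hölder's inequality gives $S^{4\ell}\le\delta^{2\ell}(\mathbb E\Omega^4)^{\ell-1}\,\mathbb E[\Omega^4Y^{4\ell}\mid\mathcal G]$. Therefore $\mathbb E'S^{4\ell}\le(C\delta\ell)^{2\ell}$, so $S/\sqrt\delta$ is sub-Gaussian under $\mathbb E'$ with an absolute constant. Next,

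$$\mathbb E[|\hat\rho-1|^4\mid\mathcal G]=\sum_{\ell\ge1}\frac{S^{4\ell}}{p^{3\ell}(\ell!)^3}\le\big(e^{S^{4/3}/p}-1\big)^3=:\Gamma .$$

Since $4/3<2$ and $e^z-1\le ze^z$ for $z\ge0$, sub-Gaussianity gives $\mathbb E'[e^{3S}\Gamma]\le C\delta^2$. Fix $\delta$ so small that this is at most $1/1152$. In particular, $\mathbb E'R^4\le16$.

The negative part of $R$ satisfies $R_-\le\rho^{-3}|R-\rho|^4$. Also $|\zeta|\le S$ and $\mathbb E[|\hat\rho-\rho|^4\mid\mathcal G]\le16\Gamma$. Using $\mathbb E'R=\mathbb E'\rho=1$ and Eq. (3), we obtain

$$\mathbb E'|R|=1+2\,\mathbb E'R_-\le1+96\lambda_j^{-2}\,\mathbb E'[e^{3S}\Gamma]\le1+\tfrac1{12}j^{-3/2}.$$

**3. Selection.** Given the candidates, with paths $Z_i$, the mean of $w\varphi(Z)$ is $\frac1M\sum_i\omega_i\varphi(Z_i)$. By Step 1, we may replace $R$ by $\rho$ when taking the expectation of each term. The factor $\rho$ is the Girsanov density that turns the extension into the transition of $\nu_u^{(r)}$ over $[t_{k-1},t_k]$. The induction hypothesis for the predecessor now gives the first claim.

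Since $j^{-1/2}-(j+1)^{-1/2}\ge j^{-3/2}/6$,

$$\mathbb E|w|=\mathbb E|\omega_1|\le\big(1+(j+1)^{-1/2}\big)\big(1+\tfrac1{12}j^{-3/2}\big)\le1+j^{-1/2}.$$

Finally, $\|\omega_i\|_4\le12$. Eq. (3) gives $\|\frac1M\sum_i|\omega_i|\|_4\le2+3^{1/4}\cdot24/\sqrt M<5/2$, so $\|w\|_4\le6$. $\square$

### A.2.2 THE COST OF A PATH IN THE TREE

The *list* of a node $\mathsf a$ consists of the weights of all its children and the values $\xi,\chi$ of all its probes. For a child $\mathsf c$, let $\Sigma(\mathsf a,\mathsf c)$ be the sum of $1+\mathfrak e(\cdot)$ over all entries of the list except $w_{\mathsf c}$. If $\mathsf c$ is a predecessor, put

$$V(\mathsf a,\mathsf c)=\sum_{\text{predecessors }\mathsf c'\ne\mathsf c}\mathfrak e(w_{\mathsf c'})+\sum_{i=1}^M\log_2(1+|R_i|).$$

If $\mathsf c$ is a partner, put $V=0$. These quantities bound the growth of the exponent toward the root:

$$\mathfrak e(w_{\mathsf a})-\mathfrak e(w_{\mathsf c})\le\begin{cases}V+3&\text{if }\mathsf c\text{ is a predecessor},\\ \Sigma+4&\text{if }\mathsf c\text{ is a partner}.\end{cases}\tag{5}$$

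To see this, note that $2^{\mathfrak e(w_{\mathsf a})}\le3+4\max_i|\omega_i|$. In the first case, $|\omega_i|\le2^{\mathfrak e(w_{\mathsf c})+V}$. In the second case, $|\hat\zeta|\le p\,2^{\mathfrak e(w')+\mathfrak e(w'')+\mathfrak e(\xi)}$ and $\ell!\,p_\ell\ge p^\ell$, so $|\omega_i|\le2\cdot2^{\mathfrak e(w_{\mathsf c})+\Sigma}$.

If $\mathsf a$ has age $j$, define the *cost* of the edge by

$$L(\mathsf a,\mathsf c)=1+V(\mathsf a,\mathsf c)+\big(\Sigma(\mathsf a,\mathsf c)-C_0j\big)_+ ,$$

where the absolute constant $C_0$ is fixed in Eq. (6). The cost of a path is the sum of the costs of its edges.

**Lemma A.2.** *Fix $y$, a root of level $n$ and age $1$, and $\varepsilon_0\in(0,1)$. With probability at least $1-\varepsilon_0$, every root-to-leaf path has cost at most $C(n+\log(1/\varepsilon_0))$. The constant does not depend on $r$.*

*Proof.* When $r\ge1$, regard each trial as having an infinite sequence of independent probes, of which the first $Q$ are used. Only used probes enter the list. For a potential child $\mathsf c$, let $\mathbb E_{\mathsf c}$ denote expectation given its subtree, including its label.

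**1. Exponential Moment of the List.** The node runs $a=M\lambda_j$ trials. Let their counts be $Q_1,\dots,Q_a$, with sum $\bar Q$. First condition on the counts and on all children. Eq. (4) and Hölder's inequality bound the mean of $\prod2^{(1+\mathfrak e(\xi))/6}$, taken over the used probes, by $C^{\bar Q}\bar Q^{\bar Q/12}$.

Now integrate over the children other than $\mathsf c$. They are independent, and each contributes a factor of at most $\mathbb E(2+4|w|)\le10$. Each $\chi$ contributes a factor of at most $2$. Therefore

$$\mathbb E_{\mathsf c}2^{\Sigma/6}\le C\,\mathbb E\big[C^{\bar Q}\bar Q^{\bar Q/12}\big].$$

The multinomial theorem gives $\bar Q^{\bar Q}\le e^{\bar Q}\bar Q!\le(ea)^{\bar Q}\prod_iQ_i!$. With $z=Ca^{1/12}$, it follows that

$$\mathbb E_{\mathsf c}2^{\Sigma/6}\le C\Big(\sum_{\ell\ge0}z^\ell(\ell!)^{-1/4}\Big)^a\le C\big(2e^{4z^4}\big)^a\le e^{Ca^{4/3}}\le2^{C_0j/6}.\tag{6}$$

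The second inequality uses $(2z)^{4\ell}/\ell!\le e^{16z^4}$. The last uses $a\le2Mj^{3/4}$ and defines $C_0$. Consequently,

$$\mathbb E_{\mathsf c}2^{(\Sigma-C_0j)_+/6}\le2 .$$

**2. One Generation.** Given the predecessors, the multipliers are independent and satisfy $\mathbb E'(1+|R_i|)\le3$. Also $\mathbb E2^{\mathfrak e(w)}\le5$. Thus $\mathbb E_{\mathsf c}2^V\le15^M$ for a predecessor $\mathsf c$. By Cauchy–Schwarz, $\mathbb E_{\mathsf c}2^{L/12}\le C_1/M$ for an absolute constant $C_1\ge1$.

A partner in the $\ell$-th probe of a trial is used with probability at most $2p^\ell$, independently of its subtree. Cauchy–Schwarz gives

$$\mathbb E_{\mathsf c}\big[1_{\{\mathsf c\text{ used}\}}2^{L/12}\big]\le3p^{\ell/2}.$$

Summed over all potential partners, these bounds total at most $12M\lambda_j\sqrt p\le j/4$.

**3. The Whole Tree.** Let $\Psi_{\mathsf a}$ be the sum of $2^{\text{cost}/12}$ over all downward paths starting at $\mathsf a$, including the empty path. Then

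$$\Psi_{\mathsf a}=1+\sum_{\mathsf c\text{ used}}2^{L(\mathsf a,\mathsf c)/12}\,\Psi_{\mathsf c},$$

and $\Psi_{\mathsf c}$ is determined by the subtree of $\mathsf c$. Put $C_2=8C_1$. Induction on $k+r$ gives $\mathbb E\Psi_{\mathsf a}\le2jC_2^k$, because

$$1+C_1\cdot2(j+1)C_2^{k-1}+\tfrac j4\cdot2C_2^k\le2jC_2^k .$$

Markov's inequality at the root completes the proof. $\square$

### A.2.3 LOCATING A DISAGREEMENT

Run the sampler on all the sequences $y^x$ with shared randomness. This means the same tree, labels and Brownian motions, and the same uniform variables for rounding and selection.

The *lineage* of a node is the chain obtained by repeatedly passing to the selected predecessor. The *address* of the node is the sequence of selection indices along its lineage, read from the top, followed by the at most $q$ input bits that determine the leaf. Outside one null set, the following hold for all pairs of inputs.

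- If the lists of a node agree, then its pairs $(w,I)$ agree.
- If the addresses of a node agree, then its paths agree.
- If the addresses of a probe's two partners and of its candidate's predecessor agree, then its values $(\xi,\chi)$ agree.

The last statement uses the locality of the Itô integral and the fact that there are finitely many inputs.

**Lemma A.3.** *Fix the shared randomness outside this null set, with a root of level $n$ and age $1$. Consider the inputs for which every root-to-leaf path has cost at most $L_*$. Given two such inputs with different root outputs, a deterministic protocol finds a coordinate where they differ, using at most $C(L_*+q)$ bits.*

*Proof.* **1. The Protocol.** To *compare* several addresses, the players exchange the first symbol of each, then the second symbol of each, and so on until a symbol differs. If that symbol is an input bit, they stop. Otherwise it is the selection index of a node that lies on both players' lineages, and they move to that node. At most $M$ addresses are compared at once, so each round costs $O(1)$ bits.

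The players first exchange their root weights. If these differ, they start at the root. Otherwise they compare the root addresses.

From then on, they maintain a current node $\mathsf a$ at which their pairs $(w,I)$ differ. Such a node is not a leaf. On arrival they exchange its weights. If its age is $j$, they then do the following.

(a) Exchange the weights of the predecessors. If one differs, move to that predecessor.

(b) Otherwise, compare the addresses of the predecessors for at most $j$ rounds.

(c) If no difference has appeared, exchange the whole list, which must differ. If a partner's weight differs, move to that partner. Otherwise some probe has different values $(\xi,\chi)$. Compare the three addresses associated with that probe until a difference appears.

An element of $\mathbb D$ is sent by its sign and exponent. On arrival at a node, the exponent of its weight is sent in unary as an offset from that of the previously visited node. For a list entry, the exponent is sent in unary either directly or as an offset from the sender's $\mathfrak e(w_{\mathsf a})$, whichever is shorter. A constant number of extra bits records the signs and this choice.

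Every move goes down the tree, so the protocol ends at a differing input bit. It traces a root-to-leaf path $\mathsf a_0,\dots,\mathsf a_\ell$. Since every edge has cost at least one, $1\le\ell\le L_*$.

**2. Charging the Comparisons.** Append $q$ virtual edges to the path. A comparison in (b) or (c) that finds a difference in round $i$ advances at least $i$ edges. The initial comparison advances at least $i-1$ edges. Successful comparisons therefore cost $O(\ell+q)$ bits in total.

Let $\mathcal S$ be the set of nodes at which (c) is reached. We claim that

$$\sum_{\mathsf a\in\mathcal S}\mathrm{age}(\mathsf a)\le2\ell+q.\tag{7}$$

Let $\mathsf a\in\mathcal S$ have age $j$. There are two cases.

- The path leaves $\mathsf a$ through a partner. The $j-1$ edges just above $\mathsf a$ are predecessor edges. Charge $j$ to these edges and the partner edge. No edge is charged twice in this way.
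- The path leaves $\mathsf a$ through a predecessor. Since (b) found nothing, the comparison in (c) lasts more than $j$ rounds. Charge $j$ to the real or virtual edges of that move. Different moves use disjoint edges.

This proves Eq. (7). In particular, the unsuccessful comparisons in (b) cost $O(\ell+q)$ bits.

**3. Charging the Numbers.** Fix one player and write $\mathfrak e_i=\mathfrak e(w_{\mathsf a_i})$. Since $\Sigma\le L+C_0j$, Eq. (7) gives

$$\sum_{i<\ell}V(\mathsf a_i,\mathsf a_{i+1})+\sum_{\mathsf a_i\in\mathcal S}\Sigma(\mathsf a_i,\mathsf a_{i+1})\le C(L_*+q).\tag{8}$$

Every partner edge of the path starts in $\mathcal S$. Also $\mathfrak e_\ell=1$, because leaves have weight one. Hence Eqs. (5) and (8) give

$$\mathfrak e_0+\sum_{i<\ell}|\mathfrak e_{i+1}-\mathfrak e_i|=1+2\sum_{i<\ell}(\mathfrak e_i-\mathfrak e_{i+1})_+\le C(L_*+q).\tag{9}$$

Eq. (9) pays for the root weight and for the weights sent on arrival. It also pays for sending $w_{\mathsf a_{i+1}}$ at $\mathsf a_i$, since the offset code is available.

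The other entries sent at $\mathsf a_i$ can be coded directly. They take $O(\Sigma(\mathsf a_i,\mathsf a_{i+1}))$ bits if $\mathsf a_i\in\mathcal S$, and $O(1+V(\mathsf a_i,\mathsf a_{i+1}))$ bits otherwise. Eq. (8) pays for these. $\square$

### A.2.4 PROOF OF THEOREM 3.1

By Eq. (2), choose $r$ with $|\Lambda^{(r)}-\Lambda|\le\varepsilon/4$. Run the sampler from a root of type $(u,n,1,r)$ with $u\sim\pi$, and put $\hat\Lambda=w\,g(u,Z(T))$. By Lemma A.1, $\mathbb E\hat\Lambda=\Lambda^{(r)}$ and $\mathbb E\hat\Lambda^2\le36$.

Let $A=144/\varepsilon$, let $U$ be an independent uniform variable on $[-1,1]$, and define

$$\Xi(x)=\mathrm{sign}\big(\hat\Lambda(y^x)-AU\big).$$

Then $A\,\mathbb E\Xi$ is the mean of $\hat\Lambda$ clipped to $[-A,A]$. Clipping changes the mean by at most $36/A=\varepsilon/4$.

Call $x$ *good* if the conclusion of Lemma A.2 holds for $y^x$ with $\varepsilon_0=\varepsilon/(8A)$. Fix all the randomness. Good inputs with different values of $\Xi$ have different root outputs. By Lemma A.3 and (B1), some formula $\Phi_0$ of depth $C(\kappa+q+\log(2/\varepsilon))$ agrees with $\Xi$ on all good inputs. Choose it as a function of the two sets it separates, so that it is measurable. Each $x$ is good with probability at least $1-\varepsilon_0$, so

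$$|A\,\mathbb E\Phi_0(x)-\Lambda(y^x)|\le3\varepsilon/4\qquad\text{for every }x .$$

Let $\bar\Phi$ be the mean of $\lceil(4A/\varepsilon)^2\rceil$ independent copies of $\Phi_0$. Then $\mathbb E|A\bar\Phi-\Lambda|\le\varepsilon$. Set $\Phi=\mathrm{sign}(A\bar\Phi-U')$, where $U'$ is another independent uniform variable on $[-1,1]$. The mean of $\Phi$ is the mean of $A\bar\Phi$ clipped to $[-1,1]$. Since $|\Lambda|\le1$, we get $|\mathbb E\Phi-\Lambda|\le\varepsilon$. By (B2), this last step adds depth $O(\log(2/\varepsilon))$. $\square$

### A.2.5 PROOF OF THEOREM 4.1

**1. Cells and Graphon.** Rewrite each formula with NAND gates, so that its depth is at most $D'=2D+3$ and its root is a gate. Represent constants by the tests $(\mathbb O,\mp(1+\eta))$. Give each root the *stage* $D'$, and give every other node its height as its stage. Leaves have stage $0$.

Put $\ell_0=\frac12\min|J|$. Assign disjoint intervals, called *cells*, to all nodes of all the formulas.

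- A leaf with test $(J,\theta)$ gets a cell in $J\cap[0,1-\ell_0]$.
- A gate of stage $k$ gets a cell on which $4^{-k}\ell_0\le1-u\le\frac32\,4^{-k}\ell_0$.

All cells can be given length $\ell_1=c\,4^{-D'}\ell_0/(\text{number of nodes})$.

For $u$ in a gate's cell, let $W^*(u,\cdot)$ be the average of the uniform densities on the cells of its two children. Every $v$ in those cells satisfies $u-v>1-u$, so its mirror image $2u-v$ lies outside $\mathbb O$. Thus $W^*(u,v)=\phi_u(|u-v|)$ for all $v\in\mathbb O$, where $\phi_u$ is a step function on $[0,1]$.

Replace $\phi_u$ by a Fejér mean of its even $2$-periodic extension. These functions are bounded and have boundedly many jumps, so the means converge in $L^1$ uniformly in $u$. We obtain a cosinusoidal graphon $W$ with

$$0\le W\le1/\ell_1,\qquad\int|W-W^*|(u,v)\,dv\le1/100 .$$

Set $W(u,\cdot)=0$ for $u$ outside the gates' cells. Let $\pi$ spread the probability of each formula uniformly over the cell of its root.

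**2. Dynamics.** Put $\tau=T/(2D'+1)$ and $h_k=A_k\sigma/\sqrt\tau$, with $A_k$ chosen below. Agents in a leaf's cell use $b=\mu(z-\theta)$. Agents outside all cells use $b=0$. A gate of stage $k$ has the *reading interval* $[t_-,t_+]=[(2k-1)\tau,2k\tau]$, and its agents use the following coefficients.

| Time | $b$ | $K$ |
|---|---|---|
| $t<t_-$ | $-\mu z$ | $0$ |
| $t_-\le t\le t_+$ | $h_k/2$ | $h_kW(u,v)\,\mathrm{sign}(z-z')$ |
| $t>t_+$ | $\mu z$ | $0$ |

Since $\int W(u,v)\,dv\le2$, the budget is at most $4\sum_kA_k^2$.

Call a leaf agent *typical* if $\sup_t|\sigma\int_0^te^{-\mu t'}dB_{t'}|\le\eta/2$. Call a gate agent typical if each of the three quantities

$$\Big|\sigma\!\int_0^{t_-}\!e^{-\mu(t_--t')}dB_{t'}\Big|,\qquad\sup_{t_-\le t\le t_+}\sigma|B_t-B_{t_-}|,\qquad\sup_{t\ge t_+}\Big|\sigma\!\int_{t_+}^t\!e^{-\mu(t'-t_+)}dB_{t'}\Big|$$

is at most $h_k\tau/16$. The middle condition fails with probability at most $2e^{-A_k^2/512}$. The failure probabilities of all the other conditions tend to zero as $\mu\to\infty$.

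Take $A_k$ to be a large absolute constant for $k<D'$, and take $A_{D'}^2=C\log(2/\varepsilon)$. This gives the stated budget. For large $\mu$, an agent is atypical with probability at most $1/100$, and a root agent with probability at most $\varepsilon/4$.

**3. Correctness.** Put $z_*=1+3\tau\max_kh_k$. Consider a node of stage $k$ in a decided formula, with value $\mathsf s\in\{\pm1\}$. We claim that, for large $\mu$, every typical agent in its cell satisfies

$$\mathsf sX(t)\ge z_*\qquad\text{for all }t\ge(2k+1)\tau.\tag{10}$$

For a leaf, this follows from $\mathsf s(X(t)-\theta)\ge e^{\mu t}\eta/2$.

For a gate, take $\mu$ large enough that $e^{-\mu\tau}\le h_k\tau/16$. Then $|X(t_-)|\le h_k\tau/8$. During reading the total drift has size at most $5h_k/2$, so $|X|<z_*$ throughout that interval.

Let $\mathsf s_1,\mathsf s_2$ be the values of the children. By induction, $\mathrm{sign}(X-X')=-\mathsf s_i$ during reading for every typical agent $X'$ of child $i$. Atypical agents and the difference $W-W^*$ change the drift by at most $3h_k/100$. The total drift is therefore within $h_k/8$ of

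$$\tfrac12h_k(1-\mathsf s_1-\mathsf s_2).$$

This number has sign $\mathsf s=\mathrm{NAND}(\mathsf s_1,\mathsf s_2)$ and size at least $h_k/2$. Hence

$$\mathsf sX(t_+)\ge\big(\tfrac38-\tfrac18-\tfrac1{16}\big)h_k\tau=\tfrac3{16}h_k\tau .$$

Afterwards, $\mathsf sX(t)\ge e^{\mu(t-t_+)}h_k\tau/8$. This proves Eq. (10) for a sufficiently large $\mu$ that does not depend on $y$.

Typical root agents of decided formulas therefore report the correct value at time $T$. The error of $\Lambda$ is at most $\varepsilon/2+\mathbb P(\Phi\text{ is undecided on }y)$.

**4. Finite Coalitions.** The kernel is bounded, so the finite system has a weak solution by Girsanov's theorem. Typicality depends only on an agent's label and Brownian motion, and these pairs are i.i.d.

For a gate agent $i$, Step 3 uses four averages over the other agents: the average of $|W-W^*|(u_i,\cdot)$, the $W^*$-masses of the two children's cells, and the $W^*$-mass of the atypical agents. Suppose each empirical average is within $1/100$ of its mean. Then the empirical row sum of $W$ is at most $2$, and the drift error is at most $8h_k/100<h_k/8$. So Eq. (10) still holds.

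On that event, $\Lambda^N$ lies between two averages of i.i.d. variables. They are obtained by assigning readout $-1$, respectively $+1$, to every root agent that is atypical or belongs to an undecided formula.

All the summands above are bounded by $2/\ell_1$. Apply Hoeffding's inequality, conditionally on $u_i$ where needed, and take a union bound over $i$. The term $j=i$ contributes only $O(1/(N\ell_1))$. The claimed bound for $\Lambda^N$ then fails with probability at most $CN\exp(-cN\ell_1^2\varepsilon^2)$. This is at most $\varepsilon$ once $N$ exceeds a fixed polynomial in $1/\ell_1$ and $1/\varepsilon$. $\square$

### A.2.6 PROOF OF THEOREM 2.3

For the upper bound, apply Theorem 4.1 with $\varepsilon=1/3$ to an optimal formula for $f$. The variable $x_i$ is the test on the $i$-th subinterval with $\theta=0$ and $\eta=1$. These tests are always decided.

For the lower bound, take a predictor for $f$ with budget $\kappa$. Theorem 3.1 with $\varepsilon=1/6$ gives a random formula $\Phi$ of depth at most $D=C(1+\kappa)$ with $f(x)\,\mathbb E\Phi(x)\ge1/2$ for every $x$.

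Suppose $f$ depends on $x_i$. Flipping $x_i$ at some input then changes $\mathbb E\Phi$ by at least $1$, so $\Phi$ contains $x_i$ with probability at least $1/2$. Since $\Phi$ has at most $2^D$ leaves, $f$ depends on only $m'\le2^{D+1}$ variables.

Fix the other variables. By Hoeffding's inequality and a union bound, the majority of $O(m'+1)$ independent copies of $\Phi$ is correct on all $2^{m'}$ inputs with positive probability. By (B2), this majority has depth $O(D)$. $\square$

### A.2.7 PROOF OF COROLLARY 6.2

**1. Lower Bound.** Put $m=\lfloor\frac12(4\varepsilon)^{-1/s}\rfloor$. On the $i$-th of $m$ equal subintervals, let $y^x$ be a tent of height $4\varepsilon$ if $x_i=1$, and zero otherwise. This family is $1$-local. It lies in $\mathcal Y_s$, because

$$|y^x_u-y^x_v|\le4\varepsilon\min(1,2m|u-v|)\le|u-v|^s .$$

Distinct members are at distance $4\varepsilon$. For any Boolean $f$, the assignment $F(y^x)=2\varepsilon f(x)$ is therefore $1$-Lipschitz. It extends to an admissible functional on $\mathcal Y_s$ by McShane's formula and clipping.

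A predictor with error $\varepsilon$ satisfies $f(x)\Lambda(y^x)\ge\varepsilon$. Theorem 3.1 gives a random formula with $f\,\mathbb E\Phi\ge\varepsilon/2$. Taking a majority of $O(m/\varepsilon^2)$ copies shows that

$$\mathrm{depth}(f)\le C\big(\kappa+\log(m/\varepsilon)\big).$$

By (B2), choose $f$ of depth at least $m/2$. Then $\kappa\ge cm$ for small $\varepsilon$.

**2. Upper Bound.** Put $\varepsilon'=\varepsilon/10$, $m=\lceil(\varepsilon')^{-1/s}\rceil$ and $P=\lceil(m+1)/\varepsilon'\rceil$. Draw a shift $\varsigma$ uniformly from $\{0,1/P,\dots,1-1/P\}$, and set

$$a_i=\lfloor y_{i/m}/\varepsilon'-\varsigma\rfloor,\qquad0\le i\le m .$$

Consecutive values differ by at most one. The whole sequence is thus determined by an $O(m)$-bit *code*, consisting of $a_0$ and the residues $a_i\bmod4$. Two paths with the same shift and code are within distance $3\varepsilon'$.

For each shift, choose a representative $\hat y\in\mathcal Y_s$ of each code that occurs. With $U$ uniform on $[-1,1]$, consider $\mathrm{sign}(F(\hat y)-U)$. This is a random Boolean function of the code, so it has finite support and depth $O(m)$. Its mean over $U$ is within $3\varepsilon'$ of $F(y)$.

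Each bit of the code is a formula of depth $O(\log(1/\varepsilon))$ in comparisons of one value $y_{i/m}$ with thresholds in $\varepsilon'(\mathbb Z+\varsigma)$. Implement these comparisons as tests with margin $\eta=\varepsilon'/(8P)$, on intervals of length $\eta^{1/s}$ containing $i/m$. Such a test is decided correctly unless its threshold is within $2\eta$ of $y_{i/m}$.

Taken over all shifts, the thresholds are spaced $8\eta$ apart. Each $i$ therefore spoils at most one shift, and the probability of a spoiled shift is at most $(m+1)/P\le\varepsilon'$. Theorem 4.1, applied with accuracy $\varepsilon'$, gives a predictor with error at most $7\varepsilon'<\varepsilon$ and budget $O(m+\log(1/\varepsilon))=O(\varepsilon^{-1/s})$. $\square$
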